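# Analogical Unification and Analogical Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the theory of Haraguchi and Arikawa, an analogy is a finite set of pairs of terms that generates a one-to-one relation. This paper introduces analogical unification, in which both the analogies and the instances to be related are unknown. Solvability is decidable, and every solvable system has a most general solution. It is found in polynomial time if the domains and the analogies between them form a forest, as with one base and one target. This gives a resolution procedure that never searches for an analogy, and that is sound and complete if each domain has an unused constant. Without such constants, we classify all loopless networks of one or more analogies: solvability in the Herbrand universes is NP-complete for forests and undecidable otherwise. In that setting, reasoning from nonrecursive programs is NEXPTIME-complete with one analogy and undecidable with two. Finally, for an analogy from a domain to itself, the least number of pairs needed to solve a system is not computable.

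## 1 Introduction

Analogical reasoning transfers rules from a base domain to a target domain. Haraguchi and Arikawa [7, 8] formalized it for logic programs, and reduced it to deduction when the analogy is given. Usually the analogy is not given, and Furuya and Miyano [4] showed that finding it is NP-hard. With function symbols there are infinitely many candidates, so even the decidability of one step between atoms with variables is not evident. Hirowatari and Arikawa [9] proposed to reason without computing the analogy, by means of partially isomorphic generalizations (PIGs), and left completeness open. PIGs are in fact incomplete (Example 1).

We give a complete method and determine its limits. The idea is to treat the analogy as Robinson's unification [17] treats a ground instance: we record the conditions on it and derive only what they force. We allow a network of several domains and analogies, and prove the following.

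1. Analogical unification is decidable and has most general solutions (Theorem 1). On forests it takes polynomial time (Theorem 2).
2. If each domain has an unused constant, it yields a sound and complete resolution procedure with no search over analogies (Theorem 3).
3. If solutions must be built from prescribed finite sets of constants, the problem is NP-complete on every forest with an edge, and undecidable on every loopless network with a cycle (Theorems 4 and 5). Two analogies between two nonrecursive programs already make reasoning undecidable (Theorem 6).
4. For an analogy from a domain to itself, existence is decidable by Theorem 1, but the least size is not computable (Theorem 7).

Related problems have been studied in several areas. Testing whether given ground pairs form an analogy is a simple case of static equivalence [1, 2], so Lemma 1 is essentially known. The plan of our NP bound, to shrink a solution around the subterms of the input, is familiar from protocol analysis [18]. Equations with unknown substitutions are undecidable in semi-unification [10], in second-order unification [5, 6, 11], and in term algebras with a substitution operator [15]. Our maps differ from these in two ways. They are partial, which is why most general solutions exist. They are also one-to-one, a restriction that those undecidability results do not impose.

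Our reduction borrows the self-shifting list of Goldfarb [6], and Julia Robinson's definition of multiplication from least common multiples [16]. Addition and divisibility alone would not suffice, since their existential theory is decidable [12]. The new step uses the finiteness of terms to say that a number is *not* a sum of copies of two other unknown numbers.

Section 2 fixes the framework. Sections 3 and 4 develop analogical unification and resolution. Section 5 treats Herbrand solutions on forests, and Section 6 treats cycles.

## 2 Analogical Reasoning

We use the terminology of [13]. Let $F$ be a finite set of function symbols of positive arity. We assume that it contains a binary symbol, written as a product associating to the left. Thus $xyz$ means $(xy)z$.

A *domain* $i$ has its own variables and its own nonempty finite set of constants, while $F$ is shared by all domains. Its ground terms form the Herbrand universe $U_i$. Substitutions respect domains. A term is *compound* if it is neither a constant nor a variable. Algorithms receive the signature as part of the input, with arities in unary, and store terms with common subterms shared.

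**Definition 1** A *pairing* between domains $i$ and $j$ is a finite set $\varphi$ of pairs $\langle s,t\rangle$, where $s$ is a term of $i$ and $t$ is a term of $j$. Its closure $\varphi^+$ is the least set containing $\varphi$ such that, for each $f\in F$,
$$\langle s_1,t_1\rangle,\dots,\langle s_k,t_k\rangle\in\varphi^+\ \Rightarrow\ \langle f(s_1,\dots,s_k),f(t_1,\dots,t_k)\rangle\in\varphi^+ .$$
The pairing is an *analogy* if $\varphi^+$ is one-to-one.

Variables behave like constants in this definition. Ground analogies are the partial identities of [8]. In [9], $\varphi^+$ is only required to be a function; Remark 1 deals with that variant.

A *network* $\Gamma$ is a finite multigraph whose vertices are domains. Each edge stands for an unknown analogy, which is inverted when the edge is read backwards. Two parallel edges count as a cycle. Loops are allowed only where we say so.

**Definition 2** Let each domain $i$ carry a definite program $P_i$, and each edge $e$ a ground analogy $\varphi_e$. The sets $M_i$ are the least sets of ground atoms with the following property. Whenever $\alpha\leftarrow\alpha_1,\dots,\alpha_n$ is a ground instance of a clause of $P_i$ and $\alpha_1,\dots,\alpha_n\in M_i$,

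(a) $\alpha\in M_i$, and

(b) if $n\ge1$, an edge $e$ joins $i$ to $j$, $\varphi_e^+$ maps $\alpha,\alpha_1,\dots,\alpha_n$ argumentwise to $\beta,\beta_1,\dots,\beta_n$, and $\beta_1,\dots,\beta_n\in M_j$, then $\beta\in M_j$.

A ground atom of domain $j$ is an *analogical consequence* if it belongs to $M_j$ for some choice of the analogies.

The classical setting is the network with one edge.

**Example 1** Let $P_1$ consist of $q(f(a),g(a))$ and $p(f(a))\leftarrow q(f(a),g(a))$, and let $P_2=\{q(b,c)\}$. The analogy $\{\langle f(a),b\rangle,\langle g(a),c\rangle\}$ yields $p(b)$. The greatest PIG of the rule is $p(f(X))\leftarrow q(f(X),g(X))$, which does not yield $p(b)$.

The set *generated* by some terms is their closure under $F$. A list of terms is *independent* if they are distinct and every compound one has an argument outside the set they generate.

**Lemma 1** *Let $\varphi$ be a pairing.*

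(a) *If no left component of $\varphi$ has two images under $\varphi^+$, then $\varphi^+$ is a function. This holds in particular if the left components are independent.*

(b) *In polynomial time we can either confirm that $\varphi^+$ is a function, or find a term and two distinct images of it.*

**Proof.** Let $s$ be a smallest term with two images. If neither pair were in $\varphi$, both would come from the closure rule, and an argument of $s$ would have two images. Hence $s$ is a left component. If the left components are independent, each receives an image only from its own pair. This proves (a).

For (b), compute the images of the subterms of the left components in order of size, and stop when one has two. Each subterm requires at most one new node. □

## 3 Analogical Unification

**Definition 3** A *system* $S$ over $\Gamma$ is a finite set of ordinary equations $s=t$ within domains and *analogical equations* $s\approx_e t$ along edges. For a substitution $\sigma$, put
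$$S_e\sigma=\{\langle s\sigma,t\sigma\rangle\mid (s\approx_e t)\in S\}.$$
We call $\sigma$ a *solution* if it unifies the ordinary equations and every $S_e\sigma$ is an analogy. It is a *Herbrand solution* if it also maps every variable of $S$ into the Herbrand universe of its domain. A solution is *most general* if every solution is an instance of it on the variables of $S$.

If $S_e\sigma\subseteq\varphi^+$ for some analogy $\varphi$, then $S_e\sigma$ is itself an analogy. So the definition asks precisely that some analogies relate the given pairs.

**Example 2** In $\{a\approx b,\ f(a)\approx Y,\ X\approx g(Y)\}$, the first two equations force $Y=f(b)$. Injectivity then forces $X=g(f(a))$. The system $\{X\approx b,\ X'\approx c\}$ is solved by the identity substitution, but not by its instance $\{X:=X'\}$. Thus an instance of a solution need not be a solution.

**Theorem 1** *For every network, loops allowed, it is decidable whether a system has a solution. If it has one, a most general solution exists and can be computed.*

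**Proof.** Let $\theta$ be a most general unifier of the ordinary equations, and fail if there is none. We maintain the invariant that every solution has the form $\theta\delta$.

Apply Lemma 1 to each $S_e\theta$ and to its inverse. If all the closures are functions, then $\theta$ is a most general solution. Otherwise one closure contains $\langle s,t\rangle$ and $\langle s,t'\rangle$ with $t\ne t'$. For a solution $\theta\delta$, the corresponding closure contains $\langle s\delta,t\delta\rangle$ and $\langle s\delta,t'\delta\rangle$, so $t\delta=t'\delta$.

Hence we may fail if $t$ and $t'$ are not unifiable, and otherwise compose $\theta$ with their most general unifier. This preserves the invariant and decreases the number of variables in $S\theta$, so the process stops. □

**Proposition 1** *Suppose that each domain has a constant not occurring in $S$. If $S$ has a solution, then it has a Herbrand solution.*

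**Proof.** The solution $\theta$ computed above uses only constants of $S$. In a domain with unused constant $c$, let $\gamma$ replace the variables of $S\theta$ by $cc,\ ccc,\ cccc,\dots$. These terms, together with the constants other than $c$, are independent. By Lemma 1, $\gamma$ is injective on the terms built from those variables and constants. Since $(S_e\theta\gamma)^+$ is the image of $(S_e\theta)^+$ under $\gamma$, it is one-to-one. □

The proof of Theorem 1 bounds the number of rounds, but not the size of the terms. On forests we control the size by the following observation.

**Lemma 2** *Let $\Gamma$ be a forest. Suppose that objects are placed in its domains and joined by links along its edges, with at most one $e$-link at each object for each edge $e$. Then a shortest path of links projects to a simple path of $\Gamma$. In particular, a connected component has at most one object in each domain.*

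**Proof.** A shortest path cannot use two $e$-links in succession. A walk in a forest that never backtracks is a simple path. □

Our algorithm works on a graph. Initially there is one node for each subterm of $S$. The node of $f(s_1,\dots,s_k)$ has the *label* $f(x_1,\dots,x_k)$, where $x_l$ is the node of $s_l$. Constants are the case $k=0$, and variables have no label. Each equation $s\approx_e t$ gives an $e$-link. Merging two nodes identifies them in all labels and links. There are four rules.

- **R1.** If a node has distinct labels $f(\bar x)$ and $g(\bar y)$, fail if $f\ne g$. Otherwise merge corresponding arguments.
- **R2.** If two nodes have the same label, merge them.
- **R3.** If a node has $e$-links to two nodes, merge those two.
- **R4.** Suppose that $x$ has the label $f(x_1,\dots,x_k)$ with $k\ge1$, that each $x_l$ has an $e$-link to $y_l$, and that $x$ has no $e$-link to a node labelled $f(\bar y)$. If $x$ has an $e$-link, add this label to its other end. Otherwise create a node with this label and join it to $x$ by an $e$-link.

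```
Algorithm: AU
  input:  a system S over a forest
  output: a most general solution of S, or failure
begin
  build the graph of S;
  merge the two sides of each ordinary equation;
  while some rule applies do
    apply the applicable rule with the least number;
  if the labels form a cycle then fail;
  name each unlabelled node by one of its variables;
  output the substitution obtained by unfolding the labels
end.
```

Figure 1: Analogical unification on a forest.

**Theorem 2** *Let $S$ be a system with $n$ subterms over a forest with $m$ domains. Algorithm AU stops after $O(nm)$ rule applications, and hence in polynomial time. It returns a most general solution if $S$ is solvable, and fails otherwise.*

**Proof.** *Termination.* Every component of the link graph contains an initial node. When R4 creates a node, R3 does not apply. By Lemma 2, the component of $x$ then has no node in the domain of the new node, since such a node would be $e$-linked to $x$. So each creation enlarges the set of pairs consisting of an initial node and a domain met by its component. This set never shrinks. Hence there are at most $nm$ creations and at most $n+nm$ merges.

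Any other application of R4 either labels an unlabelled node, which happens at most $n$ times, or is followed by R1. The bound follows.

*Generality.* Let $\sigma$ be a solution, and give the node of $s$ the value $s\sigma$. Then every label is a true equation, and every $e$-link is a pair of $(S_e\sigma)^+$. Each rule preserves these properties, merges only nodes of equal value, and determines the value of any new node. So the algorithm does not fail. If $\tau(x)$ is the term obtained by unfolding $x$ at the end, the value of $x$ is $\tau(x)\sigma$. Thus $\sigma$ is an instance of the output.

*Correctness.* Suppose that $\theta$ is returned. By R1 each node has at most one label, and by R2 the map $\tau$ is injective. The node of a subterm $s$ unfolds to $s\theta$, so the ordinary equations hold.

Let $\Lambda\supseteq S_e\theta$ consist of the pairs $\langle\tau(x),\tau(y)\rangle$ for all $e$-links. We claim that if $\langle\tau(x),t\rangle\in\Lambda^+$, then $x$ has an $e$-link to a node $y$ with $\tau(y)=t$. For a pair of $\Lambda$, this follows from the injectivity of $\tau$. For a pair obtained by the closure rule, it follows by induction, because R4 does not apply. By R3 and Lemma 1, $\Lambda^+$ is a function. The same argument applies to its inverse. □

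## 4 Analogical Resolution

We now put analogical unification in the place of ordinary unification. An equation between atoms requires the same predicate symbol and stands for the equations between their arguments.

**Definition 4** A *state* consists of a list $G$ of atoms, each assigned to a domain, and a system $S$. A *step* removes the first atom $B$ from $G$, say of domain $j$, and does one of the following.

(a) Choose a fresh variant $H\leftarrow B_1,\dots,B_n$ of a clause of $P_j$. Add $H=B$ to $S$, and add the $B_l$ to $G$.

(b) Choose an edge $e$ joining some $i$ to $j$, and a fresh variant $H\leftarrow B_1,\dots,B_n$ of a clause of $P_i$ with $n\geq1$. Let $B'_l$ be an atom of domain $j$ with the predicate of $B_l$ and distinct fresh variables as arguments. Add $H\approx_e B$ and all $B_l\approx_e B'_l$ to $S$, and add all $B_l$ and $B'_l$ to $G$.

The step is allowed only if the new system is solvable. A *refutation* of an atom $A$ is a sequence of steps from $(A,\emptyset)$ to a state with empty $G$. Its *answer* is $A\theta$, where $\theta$ is a most general solution of the final system.

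**Proposition 2** *A ground instance of $A$ is an analogical consequence if and only if it is $A\sigma$ for a Herbrand solution $\sigma$ of the final system of some refutation of $A$.*

**Proof.** Given such a refutation with final system $S$, put $\varphi_e=S_e\sigma$. Going backwards through the steps, Definition 2 shows that $B\sigma\in M_j$ for each removed atom $B$ of domain $j$.

Conversely, fix analogies $\varphi_e$ and a finite tree that derives the instance by Definition 2. Follow the tree from its root, taking the same clause and edge at each node. Give the fresh variables the ground values that they have in the tree. At every stage the resulting substitution $\sigma$ satisfies the ordinary equations, and $S_e\sigma\subseteq\varphi_e^+$. So it is a Herbrand solution, and each step is allowed. We obtain a refutation with one step for each node of the tree. □

**Theorem 3** *Suppose that each domain has a constant occurring neither in the programs nor in $A$.*

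(a) *Every answer for $A$ has a ground instance that is an analogical consequence.*

(b) *Every instance of $A$ that is an analogical consequence is an instance of an answer.*

(c) *If the network is a forest, the $n$-th step takes time polynomial in $n$ and the size of the input.*

*In particular, if $A$ is ground, it is an analogical consequence if and only if it has a refutation.*

**Proof.** Parts (a) and (b) follow from Propositions 1 and 2 and Theorem 1. Each step adds equations of size linear in the input, so (c) follows from Theorem 2. □

With one base and one target, the only choice at a step is the choice of a clause, as in SLD-resolution. That choice can still cause an exponential search, so there is no conflict with [4].

## 5 Herbrand Solutions on Forests

We now drop the assumption of unused constants. An analogy that is defined on all constants of a domain is defined on its whole Herbrand universe. A variable can then no longer be kept outside the analogy, and the problem becomes harder.

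**Theorem 4** *For systems over forests, the existence of a Herbrand solution is in NP. It is NP-complete for every fixed forest with at least one edge.*

**Proof.** *Hardness.* We reduce from positive one-in-three satisfiability [19]. Give one end of an edge the constants $a_1,a_2,a_3$, and the other end the constants $0,1,r$. Take the equations
$$a_1\approx 1\,0\,0\,r,\qquad a_2\approx 0\,1\,0\,r,\qquad a_3\approx 0\,0\,1\,r .$$
For each clause $\{X,X',X''\}$ add $Z\approx XX'X''r$, with a new variable $Z$. In a Herbrand solution, the image of $Z$ lies in the set generated by the three displayed right sides. This set does not contain $r$, so $XX'X''r$ must become one of those three terms. Conversely, the three pairs form an analogy by Lemma 1, so every satisfying assignment gives a solution.

*Membership.* Let $\sigma$ be a Herbrand solution. We construct one with polynomially many distinct subterms. It can then be guessed, and checked by Lemma 1.

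Call a pair of $(S_e\sigma)^+$, read in either direction, an $e$-*link*. A link is *composite* if it arises from links by the closure rule, and *basic* otherwise. Basic $e$-links belong to $S_e\sigma$. Let $N$ be the set of terms connected by links to a constant or to the value of a subterm of $S$, including these terms themselves. By Lemma 2, $|N|$ is polynomial in the input. All links at terms outside $N$ are composite.

Call $t\in N$ *plain* if all its arguments are in $N$, and *deep* otherwise. Constants are plain. Cut each branch of a deep term at its first proper subterm in $N$. This writes
$$t=K(w_1,\dots,w_p),$$
where $w_1,\dots,w_p\in N$ are distinct and numbered by first occurrence. The subterms strictly between the root and the cuts lie outside $N$.

By descending through those subterms, we see that $t$ has a composite $e$-link if and only if every $w_l$ has an $e$-link, say to $w'_l$. The other end is then deep, with the decomposition $K(w'_1,\dots,w'_p)$. Thus $K$ is the same throughout each class of deep terms connected by composite links. Number these classes $1,2,\dots$. For each class, fix a minimal compound subterm of $K$. At $t$ its value is some $g(w_{i_1},\dots,w_{i_k})\notin N$.

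Define $\rho$ on $N$ by induction on size. It fixes constants, and $\rho(f(t_1,\dots,t_k))=f(\rho t_1,\dots,\rho t_k)$ on plain terms. For a deep term $t$ in class $j$, put
$$y_0=g(\rho w_{i_1},\dots,\rho w_{i_k}),\qquad y_l=y_{l-1}\,\rho(w_{\min(l,p)})\quad(1\le l\le |N|+j),$$
$$\rho(t)=y_{|N|+j}\;y_{|N|+j}.$$
Call all the terms $y_l$ *auxiliary*.

*Claim.* The map $\rho$ is injective, and no term of $\rho(N)$ is auxiliary.

We prove both statements for a value $v=\rho(t)$, by induction on the size of $v$. If $t$ is deep, all arguments of $v$ are auxiliary, whereas every auxiliary term has an argument in $\rho(N)$. So $v$ is not auxiliary. If $t$ is plain, all arguments of $v$ lie in $\rho(N)$, so $v$ could only be some $y_0$. Injectivity on the arguments would then give $t=g(w_{i_1},\dots,w_{i_k})\notin N$, a contradiction.

Now let $v=\rho(t)=\rho(t')$. By the types of the arguments of $v$, the terms $t,t'$ are both plain or both deep. If they are plain, they are equal by induction. If they are deep, the leftmost branch below $v$ passes through exactly $|N|+j+1$ auxiliary terms before it reaches $\rho(N)$. This determines the class $j$. Since $t$ and $t'$ lie in the same domain, Lemma 2 gives $t=t'$. The claim is proved.

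Let $R_e$ consist of the pairs $\langle\rho t,\rho t'\rangle$ for the basic $e$-links $\langle t,t'\rangle$. Induction on size shows that $\langle\rho t,\rho t'\rangle\in R_e^+$ for every $e$-link within $N$. Indeed, at the two ends of a composite link, $\rho$ applies the same construction to linked terms.

Let $H$ be the set generated by the left components of $R_e$. We show the following by induction on the size of $t\in N$.

(i) If $\rho t$ is compound and all its arguments lie in $H$, then $t$ has a composite $e$-link.

(ii) If $\rho t\in H$, then $t$ has an $e$-link.

For plain $t$, (i) follows from (ii) for its arguments. For deep $t$, no auxiliary term is a left component of $R_e$. Descending through the $y_l$ therefore gives $\rho w_l\in H$ for all $l$, and (ii) for the $w_l$ gives (i). Statement (ii) for $t$ follows from (i) and the injectivity of $\rho$.

A term with a basic $e$-link has no composite one. By (i) and the claim, the left components of $R_e$ are independent. The right components are independent by symmetry, so $R_e$ is an analogy.

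Finally, put $X\sigma'=\rho(X\sigma)$. The value of each nonvariable subterm of $S$ is plain, so $s\sigma'=\rho(s\sigma)$ for every subterm $s$ of $S$. Hence the ordinary equations hold, and $S_e\sigma'\subseteq R_e^+$. Thus $\sigma'$ is a Herbrand solution with $O(|N|^2)$ distinct subterms. □

## 6 Cycles of Analogies

We use Matiyasevich's theorem [14]: there is a fixed polynomial equation with a parameter whose solvability in natural numbers is undecidable, given the value of the parameter. All the undecidability results of this section come from one construction.

**Proposition 3** *From a polynomial equation we can compute pairings $\varphi=\{\langle b_i,b'_i\rangle\mid 1\le i\le k\}$ and $E$, within one domain and containing variables, with the following properties.*

(a) *Every pair of $\varphi$ has a constant as one component. For every substitution $\sigma$, the list $b_1\sigma,\dots,b_k\sigma$ is independent.*

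(b) *If $E\sigma\subseteq(\varphi\sigma)^+$ for some $\sigma$, then the equation is solvable in natural numbers.*

(c) *If the equation is solvable in natural numbers, there is a ground $\sigma$ such that $E\sigma\subseteq(\varphi\sigma)^+$ and $b'_1\sigma,\dots,b'_k\sigma$ is independent.*

**Proof.** Take constants $o$ and $z$, and put
$$u_0=o,\quad u_{n+1}=u_nu_n,\qquad d_0=z,\quad d_{n+1}=d_nd_n .$$
The term $u_n$ represents the number $n$.

*Construction.* We put $\langle o,oo\rangle$ and $\langle zz,z\rangle$ into $\varphi$, and use three kinds of blocks. Their arguments $x,y,v,w$ are terms. Each occurrence of a block, including a nested one, has its own constants $c,\#,q,q',r$ and its own variables $L,X,Y$. We call $c$ its *tag*.

- $\mathrm{Iter}(x,v,y)$ puts $\langle c,c\rangle$ and $\langle yvc\#,\ \#\rangle$ into $\varphi$, and $\langle xocL,\ L\rangle$ into $E$.
- $\mathrm{Div}(v,w)$ puts $\langle c,c\rangle$, $\langle cvz,\ q\rangle$ and $\langle q,\ coY\rangle$ into $\varphi$. It includes $\mathrm{Iter}(Y,v,z)$ and $\mathrm{Iter}(q,w,q)$.
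- $\mathrm{Gap}(v,w)$ puts
$$\langle c,c\rangle,\quad\langle cz,\ q\rangle,\quad\langle q,\ Xr\rangle,\quad\langle Xr,\ q'\rangle,\quad\langle q',\ (cY)(c(YY))o\rangle$$
into $\varphi$. It includes $\mathrm{Iter}(Y,v,z)$ and $\mathrm{Iter}(Xr,w,X)$.

The blocks to be used are chosen below. At the end we add to $\varphi$ two *storage pairs* $\langle Wr,q\rangle$ and $\langle q,Wr\rangle$, where $q,r$ are new and $W$ is the product of all variables. They are needed only for Theorem 6.

*General properties.* Fix any $\sigma$, put $\psi=(\varphi\sigma)^+$, and omit $\sigma$ from the notation. The private constants keep the left components distinct. Each compound left component has $z$, some $\#$ or some $r$ as its second argument, and these constants are not left components. This proves (a), and $\psi$ is a function by Lemma 1. It also proves:

($*$) If $\psi(st)$ is defined and $t$ is a tag or some $u_n$, then $\psi(s)$ is defined and $\psi(st)=\psi(s)\psi(t)$.

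By induction, $\psi(u_n)=u_{n+1}$ and $\psi(d_{n+1})=d_n$. The only pair whose right component is built from $z$ alone is $\langle zz,z\rangle$. Hence $d_{n+1}$ is the only preimage of $d_n$.

For each block we now give a condition. It holds whenever $E\subseteq\psi$. Conversely, when it holds, the variables of the block can be chosen so that its pairs in $E$ lie in $\psi$.

*The condition of $\mathrm{Iter}(x,v,y)$ is that $v=u_n$ and $y=\psi^n(x)$ for some $n$.*

Put $h_0=xoc$ and $L_0=L$, so that $\psi(h_0L_0)=L_0$. If the pair $\langle h_jL_j,L_j\rangle$ of $\psi$ is not in $\varphi$, it comes from the closure rule. Then
$$L_j=h_{j+1}L_{j+1},\qquad \psi(h_j)=h_{j+1},\qquad \psi(h_{j+1}L_{j+1})=L_{j+1}.$$
The terms $L_j$ decrease, so $\langle h_nL_n,L_n\rangle\in\varphi$ for some $n$. By ($*$), $h_n=\psi^n(x)u_nc$. The only pairs of $\varphi$ of the form $\langle st,t\rangle$ are $\langle zz,z\rangle$ and those of the Iter blocks. The tag identifies the block, so $y=\psi^n(x)$ and $v=u_n$.

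Conversely, put $h_j=\psi^j(x)u_jc$, $L_n=\#$ and $L_j=h_{j+1}L_{j+1}$. Downward induction gives $\psi(h_jL_j)=L_j$, and we take $L=L_0$.

*The condition of $\mathrm{Div}(v,w)$ is that $v=u_m$ and $w=u_n$, where $m+2$ divides $n$.*

The first nested block says that $v=u_m$ and $Y=d_m$ for some $m$. Then $\psi$ has the cycle
$$q\mapsto cu_0d_m\mapsto cu_1d_{m-1}\mapsto\cdots\mapsto cu_md_0\mapsto q$$
of length $m+2$. The second nested block says that $w=u_n$ and $\psi^n(q)=q$.

*The condition of $\mathrm{Gap}(v,w)$ is that $v=u_m$ and $w=u_n$, where $n\notin\lambda\mathbb N+(\lambda+1)\mathbb N$ for $\lambda=m+4$.*

Again the first nested block says that $v=u_m$ and $Y=d_m$. Define terms $x_i$ for all integers $i$ by
$$x_i=c\,d_{-i-2}\quad(i\le-2),\qquad x_{-1}=q,\qquad x_0=Xr,\qquad x_1=q',$$
$$x_i=x_{i-\lambda}\;x_{i-\lambda-1}\;u_{i-2}\quad(i\ge2).$$
We have $\psi(x_i)=x_{i+1}$ for all $i$. For $i\le-3$ this follows from $\psi(d_{j+1})=d_j$. For $-2\le i\le1$ it is a pair of the block, since $x_2=(cd_m)(cd_{m+1})o$. For $i\ge2$ it follows by induction from the closure rule. So the second nested block says that $w=u_n$ and $X=x_n$.

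If $n\in\lambda\mathbb N+(\lambda+1)\mathbb N$, the recursion makes $x_0=Xr$ a subterm of $x_n$. Then $X=x_n$ is impossible, because terms are finite. Otherwise the recursion for $x_n$ never reaches the index $0$. Then $x_n$ is a ground term that does not depend on $X$, and we may take it as the value of $X$.

*Arithmetic.* The block $\mathrm{Iter}(o,V,V)$ says that $V$ represents a number. For such variables, $\mathrm{Iter}(V_1,V_2,V_3)$ expresses addition. Fixed numbers are written as terms $u_n$.

Sums of $j$ numbers from $\{\lambda,\lambda+1\}$ fill the interval from $j\lambda$ to $j\lambda+j$. So the largest number outside $\lambda\mathbb N+(\lambda+1)\mathbb N$ is $\lambda^2-\lambda-1$. It follows that $n=\lambda(\lambda+1)$ if and only if, for some natural number $n'$,
$$\lambda\mid n,\qquad \lambda+1\mid n,\qquad n=n'+2\lambda+1,\qquad n'\notin\lambda\mathbb N+(\lambda+1)\mathbb N .$$
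Indeed, the first three conditions make $n$ a positive multiple of $\lambda(\lambda+1)$, and the last bounds $n$ by $\lambda(\lambda+1)$.

Thus blocks express $n=(m+4)(m+5)=m^2+9m+20$. With addition they express squaring, and then multiplication by $(m+m')^2=m^2+2mm'+m'^2$. We choose blocks that express the given equation. This proves (b).

For (c), take the values of the number variables from a solution. Then choose the variables $Y$, $X$ and $L$ as above, in this order. None of these choices uses the storage pairs, so we obtain $E\subseteq\psi$. The right components are distinct, and the compound ones have the forms
$$oo,\qquad co\,d_m,\qquad (cd_m)(cd_{m+1})o,\qquad Xr,\qquad Wr .$$
None of the terms $o$, $r$, $co$ is a right component, so none lies in the generated set. Each displayed term has one of them as an argument. Hence the right components are independent. □

From now on we write $E=\{\langle s_j,t_j\rangle\}_j$.

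**Theorem 5** *For every fixed loopless network containing a cycle, it is undecidable whether a system has a Herbrand solution.*

**Proof.** First let two edges $e,e'$ join domains $0$ and $1$. Domain $1$ is that of Proposition 3, and domain $0$ has the constants $a_1,\dots,a_k$. Take the system
$$a_i\approx_e b_i,\qquad Z_j\approx_e s_j,\qquad a_i\approx_{e'}b'_i,\qquad Z_j\approx_{e'}t_j .$$
In a Herbrand solution $\sigma$, the value of $Z_j$ is some $K_j(a_1,\dots,a_k)$, where $K_j$ is built from $F$ alone. Hence
$$s_j\sigma=K_j(b_1\sigma,\dots,b_k\sigma),\qquad t_j\sigma=K_j(b'_1\sigma,\dots,b'_k\sigma).$$
So $E\sigma\subseteq(\varphi\sigma)^+$, and the polynomial equation is solvable.

Conversely, Proposition 3(c) provides $\sigma$ and such terms $K_j$. By independence, $\{\langle a_i,b_i\sigma\rangle\}_i$ and $\{\langle a_i,b'_i\sigma\rangle\}_i$ are analogies. We obtain a Herbrand solution.

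For a longer cycle $0,1,\dots,l$, make the domains $1,\dots,l$ copies of one another. Put the equations for $e$ on the edge from $0$ to $1$, and those for $e'$ on the edge from $0$ to $l$. Along each remaining edge of the cycle, relate every constant and every variable of $\varphi\cup E$ to its next copy. These equations hold in the Herbrand universes exactly when all copies of each variable have corresponding values. The preceding argument then applies. □

Programs are *nonrecursive* if one ordering of the predicate symbols places the head of every clause, in all the programs, strictly above its body.

**Theorem 6** *Consider the problem whether a ground atom is an analogical consequence of nonrecursive programs.*

(a) *If each domain has a constant occurring neither in the programs nor in the atom, the problem is decidable on every loopless network.*

(b) *Without that assumption, it is NEXPTIME-complete on every forest with an edge.*

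(c) *Without that assumption, it is undecidable for two domains joined by two edges.*

**Proof.** Each step replaces an atom by linearly many atoms with lower predicates. So refutations have at most exponential length, and there are finitely many up to renaming. Part (a) follows from Theorems 1 and 3.

For the upper bound in (b), guess a refutation and apply Proposition 2 and Theorem 4. For the lower bound, leave all programs but one empty. The problem is then deduction from a nonrecursive program with function symbols, which is NEXPTIME-complete by a theorem of Dantsin and Voronkov (see [3]).

For (c), use the two domains in the proof of Theorem 5. Number $\varphi$ so that its first three pairs are $\langle o,oo\rangle$ and the storage pairs $\langle Wr,q\rangle$, $\langle q,Wr\rangle$. Take the programs

$$\begin{array}{ll}
P_0: & \mathit{true}.\qquad \mathit{ready}.\qquad m(a_1,a_2,a_3)\leftarrow \mathit{true}.\\
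 & \mathit{goal}\leftarrow p(\bar a,\bar Z),\ p'(\bar a,\bar Z),\ \mathit{ok}.\\[4pt]
P_1: & \mathit{true}.\qquad p(\bar b,\bar s)\leftarrow \mathit{true}.\qquad p'(\bar b',\bar t)\leftarrow \mathit{true}.\\
 & \mathit{ready}\leftarrow m(o,V,V'),\ m(oo,V'',V).\qquad \mathit{ok}\leftarrow \mathit{ready}.
\end{array}$$

Suppose that $\mathit{goal}\in M_0$. Its three premises can only be transferred from $P_1$. So, for some ground values of $\bar Z$, closures $g,h$ of the analogies and ground substitutions $\sigma,\sigma'$ satisfy
$$g(\bar a,\bar Z)=(\bar b,\bar s)\sigma,\qquad h(\bar a,\bar Z)=(\bar b',\bar t)\sigma' .$$
Since $g(a_1)=o$ and $h(a_1)=oo$, the maps $g$ and $h$ belong to different edges.

The transfer of $\mathit{ok}$ requires $\mathit{ready}\in M_1$. Clauses without a body are not transferred, so this atom comes from the rule in $P_1$. The only $m$-atoms in $M_1$ are the images of $m(a_1,a_2,a_3)$ under $g$ and $h$. Hence $g(a_2)=h(a_3)$, that is, $W\sigma=W\sigma'$. Thus $\sigma=\sigma'$, and the system in the proof of Theorem 5 has a Herbrand solution.

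Conversely, the two analogies given by such a solution derive $\mathit{goal}$ through these same steps. □

Our last result concerns the simplest analogy. Consider a network with one domain and one loop, and view a system $S$ of analogical equations as a set of pairs. Its *cost* is the least number of pairs in an analogy $\chi$ such that $S\sigma\subseteq\chi^+$ for some $\sigma$. By Theorem 1, we can decide whether the cost is finite. If it is finite, it is at most $|S|$.

**Theorem 7** *There is a fixed number $k$ such that, for systems over one loop, it is undecidable whether the cost is at most $k$. Hence the cost of a solvable system is not computable. This holds whether or not the domain has unused constants.*

**Proof.** Apply Proposition 3 to Matiyasevich's equation. The parameter enters only as a term $u_n$, so $k=|\varphi|$ does not depend on it. Let $S=\varphi\cup E$. If the equation is solvable, Proposition 3 and Lemma 1 give an analogy $\chi=\varphi\sigma$ with $k$ pairs such that $S\sigma\subseteq\chi^+$.

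Conversely, suppose that $S\sigma\subseteq\chi^+$ and $|\chi|\le k$. A pair with a constant component cannot arise from the closure rule. So $\chi$ contains the $k$ distinct pairs of $\varphi\sigma$, and $\chi=\varphi\sigma$. By Proposition 3(b), the equation is solvable. Neither direction is affected by additional constants. □

**Remark 1** Suppose that $\varphi^+$ is only required to be a function, as in [9]. Theorem 1 remains true, by omitting the test of the inverses. For one base and one target, Theorems 2 and 3 remain true if R3 and R4 are applied only at nodes of the base; each such node causes at most one creation. The undecidability in Theorems 5 and 6(c) also holds for two such analogies from domain $0$ to domain $1$. Indeed, our extraction of a solution of the polynomial equation uses only that they are functions.

## 7 Conclusion

We have shown that, with an unused constant in each domain, all analogical consequences can be obtained without a search over analogies. For one base and one target, each step takes polynomial time. This reaches the aim of [9] by unification in place of generalization. When the constants are prescribed, the shape of a loopless network settles the matter: analogical unification is in NP on forests and undecidable on all other networks.

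We have not determined the complexity of Theorem 1 on networks with cycles. The decidability of Herbrand solvability for a single loop is also left open.
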